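\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\on}{\mathsf{OPT}^{\mathrm{on}}}
\newcommand{\wt}[1]{\langle #1 \rangle}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}\hskip 0.6em}

\title{A Polynomial-Time Approximation Scheme for Stochastic Caching\\ with Delayed Hits under Resource Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fetch from the backing store lasts for $Z$ requests, the cost of an eviction depends on requests that have not yet arrived, and worst-case competitive ratios grow with $Z$. We study $T$ requests drawn from a known distribution with arbitrary correlations, and we compare with the best \emph{online} algorithm that has a cache of size $k$. We prove three results.

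\emph{(1) An approximation scheme.} Given conditional samples of future requests, an online algorithm can come within a factor $1+\varepsilon$ of this optimum in time $(kTZ/\varepsilon)^{O(\varepsilon^{-6})}$. It uses $(1+\varepsilon)k+O(\varepsilon^{-1}\log\varepsilon^{-1})$ slots in the antimonotone model of Manohar and Williams, and $Z-1$ more in the ordinary delayed hits model.

\emph{(2) A guarantee for aggregate delay.} Given only the conditional expected aggregate delay of each item, a simple randomized rule with $K\ge k$ slots has ratio $(K+1)/(K+1-k)$. Again, the ordinary model needs $Z-1$ more slots.

\emph{(3) Limits.} Against the offline optimum, or with no knowledge of the distribution, a cache of size $O(k)$ still loses a factor $\Omega(Z)$. With exactly $k$ slots there is no approximation scheme unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{abstract}

\section{Introduction}

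A cache keeps $k$ out of $n$ items close to a client and fetches the others from a backing store on demand. The classical theory lets each fetch finish before the next request arrives. On a fast link, however, one fetch may span $Z\gg1$ requests, and further requests for the missing item queue up behind it. Atre, Sherry, Wang and Berger \cite{ASWB20} showed that these \emph{delayed hits} can change which caching policies are best.

For an example, let $Z=100$. If we evict an item whose next request is isolated, we pay a latency of $100$. If that request is instead the first of $100$ consecutive requests for the item, we pay $100+99+\dots+1=5050$. This total is called the \emph{aggregate delay} of the miss. An online algorithm must evict before it sees which case it is in.

Manohar and Williams \cite{MW20} turned this difficulty into an $\Omega(kZ)$ lower bound on the deterministic competitive ratio. Gurushankar, Singer and Subercaseaux \cite{GSS25} proved a matching bound for LRU in the model of \cite{ASWB20}. By that measure, no deterministic policy improves by more than a constant factor on one that ignores delays. Yet policies that predict aggregate delay from workload statistics do improve on LRU in experiments \cite{ASWB20}.

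This leaves a basic question. \emph{If the statistics of the workload are known, how close can an efficient algorithm come to the least latency achievable online?} Dynamic programming finds the best policy, but it ranges over exponentially many cache states and histories. We show that, with some extra space, a polynomial-time algorithm comes arbitrarily close for every distribution.

\subsection{Our results}

Let $\D$ be any distribution on request sequences of length $T$. The requests do not react to the algorithm. We write $\on_k(\D)$ for the least expected latency of an online algorithm that has cache size $k$, knows $\D$, and has unlimited computing power. A \emph{sampler} takes a prefix and returns a random completion drawn from $\D$ conditioned on that prefix. Markov chains and hidden Markov models, for instance, have efficient samplers.

We consider both the ordinary delayed hits model and the \emph{antimonotone} model of \cite{MW20}, in which hits also send a fetch. In each statement, $\on_k$ refers to the model in which the algorithm runs.

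\parhead{An approximation scheme.} Our main result is the following.

\begin{theorem}\label{thm:1}
For every $\varepsilon\in(0,\frac12]$ there is a randomized online algorithm for antimonotone delayed hits with cache size
\[
(1+\varepsilon)k+O(\varepsilon^{-1}\log\varepsilon^{-1})
\]
that, given a sampler for any $\D$, has expected latency at most $(1+\varepsilon)\on_k(\D)$. Its running time and its number of sampler calls are $(kTZ/\varepsilon)^{O(\varepsilon^{-6})}$. With $Z-1$ more slots, the same holds in the ordinary delayed hits model.
\end{theorem}

The space bound holds in every execution. The theorem extends to items with different sizes and fetch delays (Corollary~\ref{cor:sizes}).

The obstacle is that the cost of an eviction is random, can vary by a factor polynomial in $Z$, and may be correlated with everything else in the future. We therefore do not optimize eviction times directly. We give each \emph{request} a score, which is a guess at whether the optimal online algorithm misses it. Scores may depend on the future, and we turn them into online decisions by taking a low conditional quantile. When these decisions overfill the cache, we evict at random. If the random evictions are expensive, then they show how to move the scores closer to the truth. A potential argument shows that $O(\varepsilon^{-6})$ rounds of correction suffice, whatever the values of $k$, $T$ and $Z$. Each round costs one level of nested simulation. We prove \cref{thm:1} in \cref{sec:scheme}.

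\parhead{A guarantee for aggregate delay.} The random eviction step is useful by itself. Define the \emph{price} of an item as the conditional expectation of the aggregate delay caused by evicting it now, measured in the antimonotone model.

\begin{theorem}\label{thm:2}
Let $K\ge k$. In the antimonotone model with cache size $K$, the rule that discards an item with probability inversely proportional to its price has expected latency at most $\frac{K+1}{K+1-k}\on_k(\D)$, for every $\D$. With $Z-1$ more slots, the same bound is achievable in the ordinary delayed hits model.
\end{theorem}

For $K=2k$ the ratio is below $2$ for every $Z$. The rule uses one number per item and no forecast of when the item will next be requested. The proof is in \cref{sec:simple}.

\parhead{Limits.} Our last result explains why \cref{thm:1} uses an online benchmark, knowledge of $\D$, and extra space.

\begin{theorem}\label{thm:3}
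The following hold in both the ordinary and the antimonotone model.
\begin{enumerate}
\item[(a)] For all $K\ge k$ and $Z$, there is a distribution on which every online algorithm with cache size $K$ has expected latency at least $1+\frac{k(Z+1)}{8K}$ times the offline optimum with cache size $k$. An online algorithm with cache size $K$ that is told nothing about $\D$ loses the same factor against $\on_k(\D)$ for some $\D$.
\item[(b)] There is an $\varepsilon_0>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no online algorithm with a sampler, cache size $k$ and running time $\mathrm{poly}(k,T,Z)$ has expected latency at most $(1+\varepsilon_0)\on_k(\D)$ for all $\D$.
\end{enumerate}
\end{theorem}

The proof is in \cref{sec:limits}. We do not show that as many as $\varepsilon k$ or $Z-1$ extra slots are necessary. The exponent in \cref{thm:1} is also far too large for practical use.

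\subsection{Prior work}

Delayed hits were formalized in \cite{ASWB20}, which also proposed ranking items by estimated aggregate delay. Besides \cite{MW20,GSS25}, worst-case analyses cover file caching with bypassing \cite{ZTL22} and distributed caches \cite{LTC26}. We know of no published comparison with the best online algorithm for delayed hits under general request distributions. From \cite{MW20} we take the antimonotone model, the idea of simulating it with about $Z$ extra slots, and the request gadgets of \cref{sec:limits}.

In classical paging, the online benchmark was studied for Markov chains by Karlin, Phillips and Raghavan \cite{KPR00}. Lund, Phillips and Reingold \cite{LPR99} gave a $4$-approximation for any distribution whose pairwise request orders can be predicted. Pabbaraju and Vakilian \cite{PV25} improved the analysis to $2$, which is tight for that class of algorithms \cite{Vak26}. These results use no extra space, but every miss costs the same. Fairstein, Naor and Tsachor \cite{FNT24} allow fixed page weights with independent requests. Coester and Tudose \cite{CT26} find near-optimal policies for metrical task systems with Markov requests, in time polynomial in the number of states. For caching that number is exponential.

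Two of our tools have well-known sources. Evicting with probability inversely proportional to a fixed weight is the \textsc{Harmonic} rule of Raghavan and Snir \cite{RS94}. Our potential is a variant of the standard one for online gradient descent \cite{Zin03}.

Nested simulation of bounded depth was used by Chen and Goldberg \cite{CG18} for optimal stopping. Cetin, Chen and Goldberg \cite{CCG25} and Zhang and Jaillet \cite{ZJ25} use it to run gradient methods on multistage stochastic programs. These are the closest works in technique. Their horizon-independent depth comes with an additive error proportional to $T$, which can far exceed the latency of a cache that rarely misses. Our scores and quantiles are what give a multiplicative guarantee at constant depth.

\section{Preliminaries}

\subsection{The delayed hits models}

A request sequence is $\sigma=(i_t)_{t=1}^T$ with $i_t\in[n]\cup\{0\}$, where $0$ means that nothing is requested. We write $\sigma_t$ for its first $t$ entries and $S_t$ for the cache at the end of step $t$. Every algorithm starts with $S_0=[k]$, and any further slots start empty.

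Step $t$ has two phases. In the request phase, $i_t$ is a \emph{hit} if $i_t\in S_{t-1}$, and it then has latency $0$. Otherwise it is a \emph{miss} and waits. A fetch sent at time $s$ returns in the retrieval phase of step $t=s+Z-1$. It serves every waiting request for its item, and a request made at time $u$ has latency $t-u+1$. The algorithm may then admit the returned item, evicting another if needed. Requests still waiting at time $T$ are charged their full latency.

There are three rules for sending fetches.
\begin{itemize}
\item Every miss sends a fetch \cite{MW20}.
\item A miss sends a fetch only if none is in flight for its item \cite{ASWB20,GSS25}.
\item Every request sends a fetch, including hits. This is the \emph{antimonotone} model \cite{MW20}.
\end{itemize}
Everything we say about the \emph{ordinary} model holds under each of the first two rules.

For a request at time $u$, let $p_u$ be the first time in $[u-Z+1,u]$ at which $i_u$ is requested, and put
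\[
\lambda_u:=Z-(u-p_u).
\]
A miss at time $u$ has latency exactly $\lambda_u$ in the antimonotone model. In the ordinary model its latency lies between $\lambda_u$ and $Z$, since fetches are sent at only some of the request times.

An online algorithm makes its decision at time $t$ from $\sigma_t$ and its own randomness. In running times, we count a random choice with given rational probabilities as one operation.

\subsection{Leases}

An item that leaves the cache cannot come back until a fetch for it returns. We call the stretch between two possible returns a lease. The following problem keeps only this structure.

\begin{definition}
A \emph{lease instance} consists of a random sequence $\sigma$ and $N$ leases. Each lease $g$ has a size $s_g\in(0,1]$ and is \emph{alive} during a possibly empty interval of $\{0,\dots,T\}$. The prefix $\sigma_t$ determines which leases are alive at time $t$, and their sizes. For each $u\in[T]$, the sequence $\sigma$ determines a weight $w_u\ge0$. If $w_u>0$, we call $u$ a \emph{claim}, and $\sigma$ also determines its \emph{owner} $g(u)$, a lease alive at time $u-1$. All these data are computable in polynomial time, and $\sum_u w_u\le W$ for a known $W\ge1$.

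An online \emph{policy} may irrevocably drop alive leases at any time. A lease is \emph{held} at time $t$ if it is alive and was not dropped at any time up to and including $t$. The policy has \emph{capacity} $K$ if the held leases always have total size at most $K$. Its \emph{cost} is the total weight of the claims $u$ whose owner is not held at time $u-1$.
\end{definition}

A request distribution gives a lease instance with unit sizes, $N=k+T$ and $W=TZ$. Each initial item has a lease that starts at time $0$. A request at time $s$ creates a lease for $i_s$ that starts at time $s+Z-1$. A lease stays alive until just before the next lease for the same item starts, or until time $T$ if there is none. If $i_u$ has a lease alive at time $u-1$, then this lease owns $u$ and $w_u=\lambda_u$. Otherwise $w_u=0$. Let $C(\sigma)$ be the sum of $\lambda_u$ over the requests that have no owner.

\begin{lemma}\label{lem:lease}
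For this lease instance the following hold.
\begin{enumerate}
\item[(a)] An online caching algorithm with cache size $k$, in either model, gives a policy of capacity $k$ with $\mathrm{cost}+C\le\mathrm{latency}$.
\item[(b)] A policy of capacity $K\ge k$ gives an online algorithm for the antimonotone model with cache size $K$ and $\mathrm{latency}\le\mathrm{cost}+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Drop a lease at the first time that it is alive and its item is not cached. An item can enter the cache only when one of its leases starts. So an item lies in $S_t$ exactly when it has a held lease at time $t$, and it has at most one. The requests counted in $\mathrm{cost}+C$ are therefore exactly the misses, and a miss at time $u$ has latency at least $\lambda_u$.

(b) We keep the item of every held lease in the cache. This is true at time $0$. When a later lease starts, its item has just returned. If the lease is held and the item is absent, we admit it into an empty slot or in place of an item with no held lease. The capacity bound guarantees that one of these exists. Every miss is then counted in $\mathrm{cost}+C$, and a miss at time $u$ has latency $\lambda_u$.
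\end{proof}

\subsection{Simulating the antimonotone model}

The next lemma is essentially \cite[Theorem~3]{MW20}. We include a proof because we need it for online algorithms and for both ordinary fetch rules.

\begin{lemma}\label{lem:transfer}
An online algorithm $\A$ for the antimonotone model with cache size $K$ gives an online algorithm $\B$ for the ordinary model with cache size $K+Z-1$, such that no request has larger latency under $\B$ than under $\A$.
\end{lemma}

\begin{proof}
Call an item \emph{protected} at time $t$ if it is in the cache of $\A$ at the end of step $t$, or if it was requested during $[t-Z+2,t]$. At most $K+Z-1$ items are protected. The algorithm $\B$ simulates $\A$, admits a returned item whenever it is protected and absent, and evicts only unprotected items.

Consider a request for $i$ at time $u$. If $i$ is unprotected at time $u-1$, then $\A$ pays $Z$, which is the largest possible latency. Otherwise let $e$ be the least time such that $i$ is protected throughout $[e,u-1]$. If $e=0$, then $\B$ has never evicted $i$, and it hits.

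Suppose that $e\ge1$. Then $i$ is unprotected at time $e-1$. Hence $\A$ does not have $i$ at that time, and $i$ was not requested during $[e-Z+1,e-1]$. It follows that $i$ can become protected at time $e$ only through a request at time $e$. If $\B$ hits this request, it keeps $i$ and hits at time $u$. If it misses, it sends a fetch under either rule, and this fetch returns at time $e+Z-1$. When $u>e+Z-1$, the item is admitted on return and $\B$ hits at time $u$. When $u\le e+Z-1$, both algorithms wait for the fetch sent at time $e$ and pay the same latency.
\end{proof}

\section{The approximation scheme}\label{sec:scheme}

We derive \cref{thm:1} from the following statement about leases.

\begin{lemma}\label{lem:main}
Let $\varepsilon\in(0,\frac12]$, and let $\opt$ be the least expected cost of a policy of capacity $k$ on a lease instance. Given a sampler, there is a policy with capacity $(1+\varepsilon)k+O(\varepsilon^{-1}\log\varepsilon^{-1})$, expected cost at most $(1+\varepsilon)\opt+\varepsilon$, and running time $(NTW/\varepsilon)^{O(\varepsilon^{-6})}$.
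\end{lemma}

We first build a \emph{fractional} policy. It chooses online a value $x_g(t)\in[0,1]$ for each alive lease, nonincreasing in $t$. Its \emph{load} at time $t$ is $\sum_g s_gx_g(t)$, summed over the alive leases, and its cost is $\sum_u w_u(1-x_{g(u)}(u-1))$. Sums over $u$ always range over the claims. We use the parameters
\[
\delta=\frac1{\lceil 5/\varepsilon\rceil}\le\frac1{10},\qquad
B=\frac4{\delta^3},\qquad
\eta=\frac{\delta^5}8,\qquad
r=\frac4{\delta^6},\qquad
\gamma=\frac{\delta^4}{6N},
\]
and the grid $\Gamma=\{0,\eta,2\eta,\dots,1\}$. Note that $B$, $1/\eta$ and $r$ are integers.

\subsection{A sequence of fractional policies}

We define $r$ fractional policies, called \emph{levels} $0,\dots,r-1$. They run side by side on the same sequence, and within a timestep they act in increasing order. The \emph{transcript} of a level is the record of its estimates and random choices.

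Level $j$ is defined in terms of \emph{scores} $Y^j_u\in\Gamma$, one for each claim. We set $Y^0_u=0$. In general $Y^j$ will be a function of the whole of $\sigma$ and of the complete transcripts of the levels below $j$. Level $j$ does not see its scores. It uses only their conditional distribution.

\parhead{Estimates.} Fix $j$ and write $Y=Y^j$. Let $\mathcal H_t$ consist of $\sigma_t$ and the transcripts of the lower levels through time $t$. For a lease $g$ alive at time $t$ and for $v\in\Gamma$, define
\[
q_g(t,v):=\E\Big[\sum_{u>t:\,g(u)=g}w_u\one[Y_u\le v]\;\Big|\;\mathcal H_t\Big],
\qquad c_g(t):=q_g(t,1).
\]
Thus $c_g(t)$ is the expected cost of dropping $g$ now. Level $j$ computes estimates $\hat q_g(t,v)>0$ from $\mathcal H_t$ and fresh randomness. Until \cref{sec:sampling}, we assume that they are always \emph{accurate}, meaning that
\begin{equation}\label{eq:accurate}
q_g(t,v)\le\hat q_g(t,v)\le q_g(t,v)+\gamma .
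\end{equation}

\parhead{Decisions.} At time $t$, level $j$ does the following.
\begin{enumerate}
\item For each alive lease $g$, it computes the quantile
\[
a_g(t):=\min\{v\in\Gamma:\hat q_g(t,v)\ge\delta\,\hat q_g(t,1)\}.
\]
Let $\bar a_g(t)$ be the largest value of $a_g$ up to and including time $t$.
\item It calls a lease \emph{open} if the lease is alive, has not been sacrificed, and has $\bar a_g(t)<1-\delta$. As long as
\[
\sum_{g\text{ open}}s_g(1-\bar a_g(t))>(1+\delta)k,
\]
it draws an open lease $g$ with probability proportional to $s_g/\hat q_g(t,a_g(t))$ and \emph{sacrifices} it.
\item It sets $x_g(t)=1-\bar a_g(t)$ for the leases that remain open, and $x_g(t)=0$ for the other alive leases.
\end{enumerate}
Each $x_g$ is nonincreasing and the load is at most $(1+\delta)k$, whether or not the estimates are accurate.

\parhead{New scores.} Set $G^j_u=1$ if the owner $g$ of $u$ was sacrificed at a time $t<u$ and $Y^j_u\le a_g(t)$. Otherwise set $G^j_u=0$. The scores of the next level are
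\begin{equation}\label{eq:update}
Y^{j+1}_u:=
\begin{cases}
\min\{1,\;Y^j_u+(B-1)\eta\}&\text{if }G^j_u=1,\\
\max\{0,\;Y^j_u-\eta\}&\text{if }G^j_u=0.
\end{cases}
\end{equation}

Level $j$ affects neither the requests nor the lower levels, and its transcript through time $t$ is a function of $\mathcal H_t$ and independent randomness. So the conditional law of $(\sigma,Y^j)$ given $\mathcal H_t$ does not change if we also condition on any part of that transcript. We use this fact whenever we condition on a decision of level $j$.

\subsection{Bounding the fractional cost}

For a random vector $X$ indexed by the claims, write $\wt X:=\E\sum_u w_uX_u$. Products of vectors are taken coordinatewise. Fix an optimal policy of capacity $k$, which we may take to be deterministic. Let $y^*_g(t)$ indicate that it has dropped $g$ by time $t$, and let $Y^*_u:=y^*_{g(u)}(u-1)$. Then $\wt{Y^*}=\opt$. Moreover, $y^*_g(t)$ is determined by $\sigma_t$, and
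\begin{equation}\label{eq:irrevocable}
Y^*_u\ge y^*_g(t)\qquad\text{whenever $u>t$ and $g(u)=g$.}
\end{equation}
Let $F_j$ be the expected cost of level $j$. Our first lemma shows that following the quantiles costs little more than the scores do.

\begin{lemma}\label{lem:cost}
$F_j\le(1-\delta)^{-2}\wt{Y^j}+\wt{G^j}/\delta+2\gamma N/\delta$.
\end{lemma}

\begin{proof}
We omit the index $j$. For every alive lease,
\begin{equation}\label{eq:split}
1-x_g(t)\le\frac{\bar a_g(t)}{1-\delta}+\one[g\text{ is sacrificed by time }t].
\end{equation}

For the first term, fix $g$ and $v\in\Gamma\setminus\{1\}$. Let $\tau$ be the first time at which $a_g$ exceeds $v$, with $\tau=\infty$ if there is none. Put
\[
A_{g,v}:=\E\sum_{u:\,g(u)=g}w_u\one[\bar a_g(u-1)>v]=\E[c_g(\tau);\,\tau<\infty].
\]
The claims with $Y_u\le v$ contribute $\E[q_g(\tau,v);\,\tau<\infty]$ to $A_{g,v}$. Since $v<a_g(\tau)$, accuracy gives
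\[
q_g(\tau,v)\le\hat q_g(\tau,v)<\delta\,\hat q_g(\tau,1)\le\delta(c_g(\tau)+\gamma).
\]
Therefore
\[
(1-\delta)A_{g,v}\le\E\sum_{u:\,g(u)=g}w_u\one[Y_u>v]+\delta\gamma .
\]
Every $y\in\Gamma$ satisfies $y=\eta\sum_{v\in\Gamma\setminus\{1\}}\one[y>v]$. Multiplying by $\eta$ and summing over $v$ and $g$, we get
\[
(1-\delta)\,\E\sum_u w_u\,\bar a_{g(u)}(u-1)\le\wt Y+\delta\gamma N.
\]

For the second term, condition on $g$ being sacrificed at time $t$. Its later claims have expected weight $c_g(t)$, and those with $G_u=1$ have expected weight $q_g(t,a_g(t))$. By the definition of $a_g(t)$ and accuracy, $\delta c_g(t)\le q_g(t,a_g(t))+\gamma$. Each lease is sacrificed at most once, so this term contributes at most $(\wt G+\gamma N)/\delta$.

The lemma follows from \eqref{eq:split}, since $\delta/(1-\delta)^2\le1/\delta$.
\end{proof}

The next lemma is the main step. It says that the scores we raise are, on average, too low.

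\begin{lemma}\label{lem:direction}
$\wt{G^j(Y^*-Y^j)}\ge\frac{\delta^2}2\wt{G^j}-\gamma N$.
\end{lemma}

\begin{proof}
Condition on everything that precedes one draw in step 2, at time $t$. Let $U$ be the set of open leases and $s(U)$ their total size. Write $a_g$, $y^*_g$, $q_g$ and $\hat q_g$ for $a_g(t)$, $y^*_g(t)$, $q_g(t,a_g(t))$ and $\hat q_g(t,a_g(t))$.

Let $L=\sum_{g\in U}s_g(1-\bar a_g(t))$. We have $L>(1+\delta)k$ because a draw takes place, and $L\ge\delta s(U)$ because the leases are open. The optimal policy holds leases of total size at most $k$, so
\begin{equation}\label{eq:margin}
\sum_{g\in U}s_g(y^*_g-a_g)
=\sum_{g\in U}s_g(1-a_g)-\sum_{g\in U}s_g(1-y^*_g)
\ge L-k\ge\frac{\delta L}{1+\delta}\ge\frac{\delta^2}2s(U).
\end{equation}

The draw selects $g$ with probability $\pi_g=\nu s_g/\hat q_g$, where $\nu$ is a normalizing factor. Its expected contribution to $\wt{G^j}$ is
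\[
\sum_{g\in U}\pi_gq_g\le\nu s(U).
\]
If $g$ is selected, then each of its claims with $G^j_u=1$ satisfies $Y^*_u-Y^j_u\ge y^*_g-a_g$, by \eqref{eq:irrevocable}. The right side is fixed by the conditioning, because the optimal policy is online. So the expected contribution of the draw to $\wt{G^j(Y^*-Y^j)}$ is at least
\[
\sum_{g\in U}\pi_gq_g(y^*_g-a_g)
\ge\sum_{g\in U}\pi_g\hat q_g(y^*_g-a_g)-\gamma
=\nu\sum_{g\in U}s_g(y^*_g-a_g)-\gamma
\ge\frac{\delta^2}2\,\nu s(U)-\gamma .
\]
Here we used accuracy with $|y^*_g-a_g|\le1$, and then \eqref{eq:margin}. There are at most $N$ draws, and each claim with $G^j_u=1$ arises from exactly one of them. Summing over the draws proves the lemma.
\end{proof}

\begin{lemma}\label{lem:average}
$\displaystyle\frac1r\sum_{j=0}^{r-1}F_j\le\frac{1+\delta}{(1-\delta)^2}\opt+\frac{5\gamma N}{\delta^3}$.
\end{lemma}

\begin{proof}
Define the potential
\[
\Phi_j:=\wt{(Y^j-Y^*)^2+\eta Y^j}.
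\]
It is nonnegative, and $\Phi_0=\opt$. Fix a claim and write $Y$, $Y^*$, $G$ for its coordinates at level $j$. We check that the update \eqref{eq:update} changes $(Y-Y^*)^2+\eta Y$ by at most
\begin{equation}\label{eq:pointwise}
-2\eta(Y-Y^*)-2\eta B\,G\,(Y^*-Y)+\eta^2B^2G .
\end{equation}
\begin{itemize}
\item If $G=0$ and $Y\ge\eta$, the change is exactly $-2\eta(Y-Y^*)$.
\item If $G=0$ and $Y=0$, the change is $0\le2\eta Y^*$.
\item If $G=1$, truncating at $1$ cannot increase either term. So the change is at most $2\eta(B-1)(Y-Y^*)+\eta^2(B-1)^2+\eta^2(B-1)$, which is at most \eqref{eq:pointwise}.
\end{itemize}

Apply $\wt{\cdot}$ to \eqref{eq:pointwise} and use Lemma~\ref{lem:direction}. Since $B\delta^2/2-\eta B^2/2=1/\delta$, we obtain
\[
\Phi_{j+1}-\Phi_j\le-2\eta\Big(\wt{Y^j}+\wt{G^j}/\delta-\opt-B\gamma N\Big).
\]
Summing over $j$ and using $2\eta r=1/\delta$ gives
\[
\frac1r\sum_{j=0}^{r-1}\Big(\wt{Y^j}+\wt{G^j}/\delta\Big)\le(1+\delta)\opt+B\gamma N .
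\]
Lemma~\ref{lem:cost} finishes the proof, because $B/(1-\delta)^2+2/\delta\le5/\delta^3$ for $\delta\le1/10$.
\end{proof}

\subsection{Rounding}

The weights are unknown when a lease is dropped, so the rounding must bound the drop probability of each lease separately. Independent thresholds do this, but a union bound over time would add a $\log T$ term to the capacity. We avoid it by making each lease answer only for the leases that became fractional before it.

\begin{lemma}\label{lem:round}
A fractional policy with load at most $(1+\delta)k$ can be rounded online to a policy of capacity $(1+5\delta)k+40\delta^{-1}\ln\delta^{-1}$. Conditioned on $\sigma$ and on the whole fractional execution, a lease $g$ alive at time $t$ has been dropped by then with probability at most $(1+\delta)(1-x_g(t))$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and the fractional execution. Let $\tilde x_g(t)=\min\{1,x_g(t)/(1-\delta)\}$. The load of $\tilde x$ is at most $(1+3\delta)k\le2k$. Put $\Delta=\delta k+20\delta^{-1}\ln\delta^{-1}$. Give each lease an independent uniform threshold $\theta_g\in(0,1]$, and call it \emph{lucky} at time $t$ if it is alive and $\theta_g\le\tilde x_g(t)$.

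A lease becomes \emph{exposed} at the first time $t_g$ at which $\tilde x_g<1$. Order the exposed leases by this time, breaking ties by index. Let $E_g$ consist of $g$ and its predecessors. For $t\ge t_g$, let $X_g(t)$ be the total size of the lucky members of $E_g$. Its mean is
\[
\mu_g(t)=\sum_{h\in E_g\text{ alive at }t}s_h\tilde x_h(t).
\]
We drop $g$ at the first time $t\ge t_g$ in its life at which it is not lucky or $X_g(t)>\mu_g(t)+2\Delta$. This rule is online.

To bound the capacity at time $t$, let $g$ be the last exposed lease that is held, if there is one. Every held exposed lease is a lucky member of $E_g$, so together they have size at most $\mu_g(t)+2\Delta$. The unexposed alive leases lie outside $E_g$ and have $\tilde x=1$. The total held size is thus at most $(1+3\delta)k+2\Delta$, as claimed.

To bound the drop probability, note that every member of $E_g$ has started by time $t_g$. Hence both $X_g$ and $\mu_g$ are nonincreasing on $[t_g,T]$. Cut this interval into periods, starting a new one whenever $\mu_g$ falls more than $\Delta$ below its value at the start of the current period. The periods do not depend on the thresholds, and there are at most $1+2k/\Delta\le3/\delta$ of them.

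If $X_g>\mu_g+2\Delta$ at some time, then $X_g>\mu_g+\Delta$ at the start of that period. At a fixed time, $X_g$ is a sum of independent variables in $[0,1]$ with total variance at most $2k$. By Bernstein's inequality, such a deviation has probability at most
\[
\exp\Big(-\frac{\Delta^2}{4k+2\Delta/3}\Big)\le e^{-\delta\Delta/5}\le\delta^4 .
\]
So the second reason for dropping $g$ ever applies with probability at most $3\delta^3\le\delta^2$.

An unexposed lease has not been dropped. An exposed lease has $1-x_g(t)>\delta$, so its drop probability is at most $1-\tilde x_g(t)+\delta^2\le(1+\delta)(1-x_g(t))$.
\end{proof}

\subsection{Computing the estimates}\label{sec:sampling}

At time $t$, level $j$ repeats the following experiment $m$ times independently. It draws a completion of $\sigma_t$ from the sampler. It runs copies of levels $0,\dots,j-1$ from their current states to the end of this completion, with fresh randomness. It then computes $Y^j$ from their transcripts by \eqref{eq:update}. The outcome is a sample of $(\sigma,Y^j)$ conditioned on $\mathcal H_t$. The estimate $\hat q_g(t,v)$ is $\gamma/2$ plus the empirical mean of the sum that defines $q_g(t,v)$. The copies compute their own estimates in the same way, so the recursion has depth at most $r$.

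\parhead{Running time.} Let $R_j$ bound the number of operations needed to run levels $0,\dots,j-1$ to the end from any state. For some $p=\mathrm{poly}(N,T,W,1/\delta)$ we have
\[
R_{j+1}\le R_j+(T+1)\,m\,(R_j+p).
\]
Hence $R_r\le p\,((T+1)m+1)^r$. This also bounds the number of estimates made in the whole recursion.

\parhead{Accuracy.} For the analysis, define an \emph{ideal} execution by induction on the level. It follows the procedure above, except that at every depth of the recursion an estimate that violates \eqref{eq:accurate} is replaced by $q_g(t,v)+\gamma/2$. Here $q$ refers to the ideal lower levels. Lemma~\ref{lem:average} applies to the ideal execution.

In that execution, each empirical mean is an average of $m$ conditionally independent samples in $[0,W]$ with mean $q_g(t,v)$. By Hoeffding's inequality and a union bound, the probability that any replacement occurs is at most
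\[
2R_r\exp\big(-m\gamma^2/(2W^2)\big).
\]
Since $\ln R_r=O(r\ln(NTWm/\delta))$, some $m=\mathrm{poly}(N,T,W,1/\delta)$ makes this at most $\delta/W$. We can couple the real and ideal executions so that they agree unless a replacement occurs.

\subsection{Proof of Theorem~\ref{thm:1}}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Choose $j\in\{0,\dots,r-1\}$ uniformly at the start. Run levels $0,\dots,j$, and round level $j$ by Lemma~\ref{lem:round}. The capacity bound holds in every execution, since $5\delta\le\varepsilon$. By Lemmas~\ref{lem:average} and~\ref{lem:round}, the rounded ideal execution has expected cost at most
\[
\frac{(1+\delta)^2}{(1-\delta)^2}\opt+(1+\delta)\frac{5\gamma N}{\delta^3}\le(1+5\delta)\opt+\delta .
\]
The real execution differs from it with probability at most $\delta/W$, and never costs more than $W$. Its expected cost is therefore at most $(1+5\delta)\opt+2\delta\le(1+\varepsilon)\opt+\varepsilon$. The running time is $(NTW/\varepsilon)^{O(r)}$, and $r=O(\varepsilon^{-6})$.
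\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take the lease instance of $\D$. Let $\mathrm{cost}^*$ be the cost of the policy that Lemma~\ref{lem:lease}(a) obtains from an optimal online caching algorithm. Then $\E[\mathrm{cost}^*+C]\le\on_k(\D)$.

It remains to absorb the additive error in Lemma~\ref{lem:main}. Let $t_0$ be the time of the first request for an item outside $[k]$. Before $t_0$ at most $k$ leases are alive, and we hold them all. If there is no such request, our cost is $0$.

Otherwise, at time $t_0$ we start the policy of Lemma~\ref{lem:main} on the remaining instance. This instance has times $t_0,\dots,T$, claims $u>t_0$, and distribution $\D$ conditioned on $\sigma_{t_0}$. The comparison policy restricts to a policy for it with no greater cost. The request at time $t_0$ has no owner, so $C\ge1$. Hence
\[
\E[\mathrm{cost}+C\mid\sigma_{t_0}]
\le(1+\varepsilon)\E[\mathrm{cost}^*\mid\sigma_{t_0}]+\varepsilon+\E[C\mid\sigma_{t_0}]
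\le(1+\varepsilon)\E[\mathrm{cost}^*+C\mid\sigma_{t_0}].
\]
Taking expectations and applying Lemma~\ref{lem:lease}(b) gives the algorithm for the antimonotone model. Lemma~\ref{lem:transfer} then gives the one for the ordinary model.
\end{proof}

\begin{corollary}\label{cor:sizes}
Suppose that each item $i$ has a size in $(0,1]$ and its own delay $Z_i\in[Z]$. Let the cache size bound the total size of the cached items, let any set of items be evicted on an admission, and let all algorithms start with the same $n_0$ items, of total size at most $k$. Then \cref{thm:1} holds with $n_0+1$ in place of $k$ in the running time.
\end{corollary}

\begin{proof}
Give each lease the size of its item. For item $i$, use $Z_i$ in place of $Z$ in the definitions of $\lambda_u$, of leases, and of protection. Lemmas~\ref{lem:lease} and~\ref{lem:transfer} treat each item separately, except when they make room for an admission. Room can still be made, by evicting items that are not held or not protected, respectively. The recently requested items have total size at most $Z-1$. Lemma~\ref{lem:main} already allows sizes, and we apply it from the first request for an item outside the initial cache.
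\end{proof}

\section{Eviction by expected aggregate delay}\label{sec:simple}

We now prove \cref{thm:2}. The price of an item at time $t$ is
\[
c_g(t)=\E\Big[\sum_{u>t:\,g(u)=g}w_u\;\Big|\;\sigma_t\Big],
\]
where $g$ is its current lease. When no fetch for the item is in flight, this is the expected aggregate delay of its next miss.

The policy holds each new lease when it starts. After time $0$, at most one lease starts per step. If this brings the set $U$ of held leases to size $K+1$, the policy drops one of them, possibly the new one. It drops a lease of price $0$ if there is one. Otherwise it drops $g\in U$ with probability $\nu/c_g(t)$, where $\nu$ is a normalizing factor.

Fix an optimal deterministic policy of capacity $k$, with expected cost $\opt$. A drop of price $0$ costs nothing almost surely. Condition on the history before any other drop. Its expected cost is
\[
\sum_{g\in U}\frac{\nu}{c_g(t)}\,c_g(t)=\nu(K+1).
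\]
The optimal policy has already dropped at least $K+1-k$ members of $U$, and $\sigma_t$ determines which. It pays for all their later claims. So the part of our cost that it also pays has conditional expectation at least $\nu(K+1-k)$.

Different drops lose disjoint sets of claims. Summing over the drops gives
\[
\opt\ge\frac{K+1-k}{K+1}\,\E[\mathrm{cost}].
\]
Lemmas~\ref{lem:lease} and~\ref{lem:transfer} turn this into the two statements of \cref{thm:2}. \qed

\section{Limits}\label{sec:limits}

This section proves \cref{thm:3}. For $1\le b\le Z$, a \emph{$b$-burst} for item $i$ consists of $Z$ idle steps, $b$ consecutive requests for $i$, and $Z$ more idle steps. The cases $b=1$ and $b=Z$ are the \emph{pure} and \emph{bursty} requests of \cite{MW20}. No fetch is in flight between two bursts. Under each fetch rule, a $b$-burst for an absent item costs
\[
H_b:=Z+(Z-1)+\dots+(Z-b+1),
\]
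and an absent item stays absent until it is requested.

\subsection{The offline benchmark}

Make pure requests for $2K$ items outside $[k]$. Then choose $k$ of these items uniformly at random, and make one bursty request for each.

Every algorithm pays $2KZ$ for the pure requests. The offline optimum admits the chosen items and pays nothing more. After the pure requests, an online algorithm has at most half of the $2K$ items. So each chosen item is absent with probability at least $1/2$, and the expected latency is at least
\[
2KZ+\frac k2\cdot\frac{Z(Z+1)}2=2KZ\Big(1+\frac{k(Z+1)}{8K}\Big).
\]

If the algorithm is told nothing about the distribution, then by averaging it has at least this expected latency on some fixed sequence in the support. Let $\D$ be concentrated on that sequence. Then $\on_k(\D)=2KZ$, which completes the proof of part (a).

\subsection{Hardness without extra space}

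We use the following result of Berman and Karpinski \cite{BK99}. There is a constant $\rho\in(0,1)$ such that, given a graph of maximum degree $3$ and an integer $d$, it is $\mathsf{NP}$-hard to distinguish independence number at least $d$ from independence number below $(1-\rho)d$.

Let the vertex set be $[k]$, the initial cache. We may assume that $k$ is large, that there is an edge, and that $k/4\le d\le k$, since the other instances are easy. Put $Z=k^3$, $b=k^2$ and $H=H_b$. Then $kZ=o(H)$ and $H_Z\ge2H$.

\parhead{The distribution.} Choose a uniformly random edge $e$. The sequence has three parts.
\begin{enumerate}
\item Pure requests for $d$ new items, followed by a bursty request for each of them.
\item Pure requests for the $k-2$ vertices outside $e$ and then for one more new item, followed by a bursty request for each of these $k-1$ items.
\item A $b$-burst for each endpoint of $e$.
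\end{enumerate}
This distribution has polynomial length and polynomial support, so it has an efficient sampler.

\parhead{A large independent set.} Suppose that $I$ is an independent set of size $d$. In part 1, replace $I$ by the new items. In part 2, readmit the requested vertices of $I$ in place of those items. By the time the last new item returns, $e$ is known. If $e$ meets $I$, then one item from part 1 is left, and we evict it. Otherwise we evict an endpoint of $e$. Since $e\not\subseteq I$, one endpoint remains cached in both cases. Hence
\[
\on_k(\D)\le H+2kZ=(1+o(1))H.
\]

\parhead{No large independent set.} Suppose that the independence number is below $(1-\rho)d$, and take any online algorithm with cache size $k$. Let $I$ be the set of vertices that are absent just before the bursty requests of part 1. This set does not depend on $e$.

If $|I|<d$, then one of those bursty requests misses, and the latency is at least $2H$. If $|I|\ge d$, then $I$ spans more than $\rho d$ edges. There are at most $3k/2$ edges, so $e\subseteq I$ with probability at least $\rho/6$. In that event both $b$-bursts miss, and the latency is at least $2H$.

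The latency is also at least $H$ in every execution. Indeed, just before the bursty requests of part 2, there are $k+1$ items still to be requested in bursts of length at least $b$, and one of them is absent. The expected latency is therefore at least $(1+\rho/6)H$.

\parhead{The reduction.} Take $\varepsilon_0=\rho/12$. An algorithm as in part (b) has expected latency at most $(1+\rho/12+o(1))H$ in the first case, and at least $(1+\rho/6)H$ in the second. Latencies are bounded by a polynomial in $k$, so polynomially many simulations distinguish the two cases with high probability. This gives $\mathsf{NP}\subseteq\mathsf{BPP}$ and completes the proof of \cref{thm:3}. \qed

\end{document}
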